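# Cost-independent iteration bounds for linear fractional approximations of master problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouarab, Desaulniers, Desrosiers and Gauthier solve a master problem through a sequence of linear fractional programs whose values tend to zero super-geometrically. We bound the number of iterations after which their unmodified scheme is exactly optimal. Suppose the problem has $m$ independent rows, $n$ columns, and a bounded feasible region that excludes the origin. Then this number is at most $n-m+O(m^3\log 2\eta)$, and it is also $O(n+m\log\eta/\log 2m)$. Here $\eta$ is the largest absolute value of a column sum in a feasible simplex tableau, which is bounded in terms of the constraint matrix alone. For totally unimodular matrices, $6n$ iterations suffice. There are instances, including network and set partitioning ones, that take $n-m$ iterations. Others take $2^{\Omega(\sqrt n)}$, so the dependence on $\eta$ cannot be removed.

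*Keywords:* Column generation; Master problem; Newton–Dinkelbach method; Finite convergence; Circuit imbalance

## 1. Introduction

Let the *master problem* (*MP*) be the linear program

$$z^\star:=\min\ \mathbf c^\intercal\boldsymbol\lambda\quad\text{s.t.}\quad \boldsymbol\lambda\in P:=\{\boldsymbol\lambda\ge\mathbf 0:\ \mathbf A\boldsymbol\lambda=\mathbf b\},\tag{1}$$

where the data are real and $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$. Throughout, $P$ is nonempty and bounded and $\mathbf 0\notin P$. Starting from a bound $z^{-1}:=UB\ge z^\star$, the scheme of Bouarab et al. [3] solves, for $k=0,1,\dots$, the *approximation problem*

$$\mu^k:=\min_{\boldsymbol\lambda\in P}\ \frac{\mathbf c^\intercal\boldsymbol\lambda-z^{k-1}}{\mathbf 1^\intercal\boldsymbol\lambda}.\tag{2}$$

It takes any minimizer $\boldsymbol\lambda^k$, sets $z^k:=\mathbf c^\intercal\boldsymbol\lambda^k$, and stops when the *optimality parameter* $\mu^k$ is zero. We write $K$ for the index of the first optimal iterate, so that at most $K+2$ approximation problems are solved.

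**Notation.** Column $j$ of $\mathbf A$ is $\mathbf a_j$, and $\mathbf A_B$ is the submatrix given by a basis $B$. We put $s(\boldsymbol\lambda):=\mathbf 1^\intercal\boldsymbol\lambda$ and $s^k:=s(\boldsymbol\lambda^k)$. The extreme values of $s$ on $P$ are $s_{min}$ and $s_{max}$. The default base of $\log$ is 2. Our bounds involve

$$R:=\frac{s_{max}}{s_{min}},\qquad \eta:=\max\{|\mathbf 1^\intercal\mathbf A_B^{-1}\mathbf a_j|:\ B\text{ a feasible basis},\ 1\le j\le n\}.$$

If $B$ attains $s_{max}$ and $\boldsymbol\lambda$ attains $s_{min}$, then $s_{max}=\mathbf 1^\intercal\mathbf A_B^{-1}\mathbf A\boldsymbol\lambda\le\eta\, s_{min}$. Hence $1\le R\le\eta\le m\kappa$, where the *circuit imbalance* $\kappa$ is the largest absolute entry of $\mathbf A_B^{-1}\mathbf A$ over all bases [8]. Note that $\kappa$ depends only on $\mathbf A$.

It is proved in [3] that $z^k$ decreases, $s^k$ increases, and $\mu^k$ rises to zero at a super-geometric rate. The scheme is a case of the Newton–Dinkelbach method [7], and an inequality of Radzik [10,11] expresses this rate as $|\mu^k|\le|\mu^0|\,((\ln R)/k)^k$. Wang, Chen and Xia [13] recently showed that $\exp(-k\ln k+O(k))$ is the best worst-case rate of any deterministic first-order method for finding the root of a decreasing concave function with slopes in a fixed range. A substantially better guarantee must therefore use the structure of (1).

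Bounds that do not depend on the costs are known for ratios of linear functions over subsets of $\{0,1\}^n$. Radzik [10] gave the first one, together with a linear bound for maximum mean-weight cuts. Wang, Yang and Zhang [14] obtained $O(n^2\log n)$, and Dadush et al. [5] obtained $O(n\log n)$ for an accelerated method. These results do not cover (2), where the vertices are fractional and $\mathbf b$ is arbitrary.

For general linear programs, the closest results concern circuit augmentation, whose steps are different from (2). The extension of minimum mean cycle-canceling [9] takes $O(n^2m\kappa\log(n+\kappa))$ steps [8], and a minimum-ratio method takes $O(mn^2\log(n+\kappa))$ steps [6]. Both analyses use variable fixing in the manner of Tardos [12]. One variable is settled whenever an error has dropped by a factor polynomial in $n$ and $\kappa$, so the number of variables is *multiplied* by the logarithm of the condition number.

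We show that for scheme (2) these two contributions are *added*:

$$K\le n-m+5m^3\log R+m\log(8m^3\eta)\qquad\text{and}\qquad K\le 6n+5m\log_{4m}\eta .$$

The first bound adds a structural property to those of [3]: at all but $O(m^3\log2\eta)$ iterations, some variable is positive for the last time. Its leading term $n-m$ is attained. The last term of the second bound is attained up to a power of $\log\log\eta$. We also give a bound independent of $n$ when the columns and their costs are linear images of 0–1 vectors. We know of no published bound for the scheme that is independent of $\mathbf b$ and $\mathbf c$. All our bounds count approximation problems, not the work needed to solve them.

Section 2 derives the primal and dual properties of the iterates. Section 3 proves the two bounds and treats special cases. Section 4 gives the lower bounds.

## 2. The approximation scheme

The upper bounds are trivial for $K=0$, so we assume that $\boldsymbol\lambda^0$ is not optimal.

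### 2.1. The optimality parameter

Let $e(\boldsymbol\lambda):=\mathbf c^\intercal\boldsymbol\lambda-z^\star$, $e_k:=z^k-z^\star$ and $t_k:=-\mu^k$. Since $\mu^0\le0$, we have $e_{-1}\ge e_0>0$. Thus $e_{k-1}>0$ and $t_k>0$ for $0\le k\le K$. Problem (2) says that

$$e(\boldsymbol\lambda)+t_k\,s(\boldsymbol\lambda)\ge e_{k-1}\quad\forall\boldsymbol\lambda\in P,\qquad\text{with equality at }\boldsymbol\lambda^k.\tag{3}$$

In particular, $\boldsymbol\lambda^k$ solves $LP(t_k)$, where $LP(t)$ is the problem of minimizing $(\mathbf c+t\mathbf 1)^\intercal\boldsymbol\lambda$ over $P$. Define

$$v_k:=\frac{e_{k-1}}{t_k}=\min_{\boldsymbol\lambda\in P}\Big\{s(\boldsymbol\lambda)+\frac{e(\boldsymbol\lambda)}{t_k}\Big\}\in[s_{min},s_{max}].\tag{4}$$

Given $\rho\ge2$, an index $k\in\{1,\dots,K\}$ is *fast* if $t_k\le t_{k-1}/\rho$. The first proposition is the known convergence result [3,11], in the form that we need.

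**Proposition 1.** *For $1\le k\le K$, we have $t_k/t_{k-1}\le1-s^{k-1}/s^k$, $t_k<t_{k-1}$ and $v_k\ge v_{k-1}$. Moreover, $K$ is finite, and at most $\rho\ln R$ indices in $\{1,\dots,K\}$ are not fast.*

**Proof.** Apply (3) with index $k-1$ to $\boldsymbol\lambda^k$ and to $\boldsymbol\lambda^{k-1}$. Subtracting gives

$$t_{k-1}(s^k-s^{k-1})\ge e_{k-1}-e_k=t_ks^k,$$

which is the first inequality. So $s^k$ strictly increases, $t_k$ strictly decreases, and $v_k$ is nondecreasing by (4). Since $1-1/x\le\ln x$, we get $\sum_k t_k/t_{k-1}\le\ln R$, which bounds the number of indices that are not fast.

Finally, $(s^k,z^k)$ minimizes $z+t_ks$ over the polygon $\{(s(\boldsymbol\lambda),\mathbf c^\intercal\boldsymbol\lambda):\boldsymbol\lambda\in P\}$. By the two strict monotonicities, each vertex and each open edge of this polygon receives at most one iterate. □

### 2.2. A sequence of dual solutions

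We attach a dual solution to each iterate. These solutions are used only in the analysis and need not be those computed by the algorithm. We select them with the perturbation of Charnes [4].

**Proposition 2.** *There are optimal dual solutions $\boldsymbol\pi(t)$ of $LP(t)$, $t\ge0$, each given by a basis, such that $|\mathbf a_j^\intercal(\boldsymbol\pi(t)-\boldsymbol\pi(0))|\le\eta t$ for all $j$ and $t$.*

**Proof.** Replace $\mathbf b$ by $\mathbf b_\varepsilon:=\mathbf b+\sum_j\varepsilon^j\mathbf a_j$. The feasible region stays nonempty and bounded. Each entry of $\mathbf A_B^{-1}\mathbf b_\varepsilon$ is a nonzero polynomial in $\varepsilon$. We may therefore fix $\varepsilon>0$ so small that every basis feasible for $\mathbf b_\varepsilon$ is nondegenerate for $\mathbf b_\varepsilon$ and feasible for $\mathbf b$.

For each $t$, the perturbed $LP(t)$ has an optimal basis $B$. By nondegeneracy, its optimal dual solution $\boldsymbol\pi(t)^\intercal=(\mathbf c_B+t\mathbf 1)^\intercal\mathbf A_B^{-1}$ is unique. The basis $B$ is also optimal for the unperturbed $LP(t)$. The values of $t$ for which a given basis is optimal in the perturbed problem form a closed interval, and finitely many such intervals cover $[0,\infty)$. On each of them, $\mathbf a_j^\intercal\boldsymbol\pi(t)$ is affine with slope $\mathbf 1^\intercal\mathbf A_B^{-1}\mathbf a_j\in[-\eta,\eta]$. □

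Let $\bar{\mathbf c}:=\mathbf c-\mathbf A^\intercal\boldsymbol\pi(0)\ge\mathbf 0$. At most $n-m$ entries of $\bar{\mathbf c}$ are positive, and $e(\boldsymbol\lambda)=\bar{\mathbf c}^\intercal\boldsymbol\lambda$ on $P$. For $0\le k\le K$, put $\mathbf u^k:=(\boldsymbol\pi(t_k)-\boldsymbol\pi(0))/t_k$. Duality and Proposition 2 give

$$\mathbf A^\intercal\mathbf u^k\le\mathbf 1+\bar{\mathbf c}/t_k,\qquad \mathbf b^\intercal\mathbf u^k=v_k,\qquad\|\mathbf A^\intercal\mathbf u^k\|_\infty\le\eta,\tag{5}$$

and complementary slackness gives

$$\lambda^k_j>0\ \Longrightarrow\ \mathbf a_j^\intercal\mathbf u^k=1+\bar c_j/t_k.\tag{6}$$

Every non-optimal iterate uses a column along which the earlier vectors $\mathbf u^i$ lie close together. If this column is used again later, (6) forces a long move in that direction. The next proposition makes this precise.

**Proposition 3.** *For each $k<K$, there is an index $j=j(k)$ with $\lambda_j^k>0$ such that $\beta:=\bar c_j/t_{k+1}$ satisfies:*

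(a) $m\beta\ge1$;

(b) $0\le\mathbf a_j^\intercal(\mathbf u^k-\mathbf u^i)\le m\beta\,(1-v_i/v_k)$ *for* $0\le i\le k$;

(c) $\mathbf a_j^\intercal(\mathbf u^l-\mathbf u^k)=\beta\,\dfrac{t_{k+1}}{t_l}\Big(1-\dfrac{t_l}{t_k}\Big)$ *whenever $k<l\le K$ and $\lambda^l_j>0$.*

**Proof.** Write $\boldsymbol\lambda^k$ as a convex combination of vertices with positive weights. All these vertices attain the minimum in (4), and one of them, say $\hat{\boldsymbol\lambda}$, has $\bar{\mathbf c}^\intercal\hat{\boldsymbol\lambda}\ge e_k>0$. It has at most $m$ positive entries, so $\bar c_j\hat\lambda_j\ge e_k/m$ for some $j$. Then $\lambda_j^k>0$ and

$$m\beta\hat\lambda_j\ge e_k/t_{k+1}=v_{k+1}\ge v_k.\tag{7}$$

Since $\hat\lambda_j\le s(\hat{\boldsymbol\lambda})\le v_k$, part (a) follows.

For $i\le k$, the vector $\mathbf w:=\mathbf 1+\bar{\mathbf c}/t_k-\mathbf A^\intercal\mathbf u^i$ is nonnegative, by (5) and $t_k\le t_i$. We have $\mathbf w^\intercal\hat{\boldsymbol\lambda}=v_k-v_i$, and $w_j=\mathbf a_j^\intercal(\mathbf u^k-\mathbf u^i)$ by (6). Hence $0\le w_j\le(v_k-v_i)/\hat\lambda_j$, and (7) gives (b).

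By (6), the left-hand side of (c) equals $\bar c_j(1/t_l-1/t_k)$, which is its right-hand side. □

## 3. Finite convergence

### 3.1. A determinant potential

Multiply $\mathbf A$ and $\mathbf b$ on the left by the inverse of a basis matrix of largest absolute determinant. This does not affect $P$, the iterates, $\eta$ or $\bar{\mathbf c}$. By Cramer's rule, we may thus assume that $\mathbf A$ contains the identity matrix $\mathbf I$ and has all its entries in $[-1,1]$. Then $\|\mathbf u^k\|_\infty\le\eta$ by (5).

Fix an integer $p\ge0$ and define the weights $V_i:=(v_i/v_0)^p\in[1,R^p]$. Let $S_l$ consist of the $m$ columns of $\mathbf I/(p+1)$ and the vectors

$$V_i\,(\mathbf u^h-\mathbf u^i),\qquad 0\le i<h\le l.$$

Let $D_l$ be the largest absolute determinant of $m$ vectors of $S_l$. By Hadamard's inequality,

$$(p+1)^{-m}=D_0\le D_1\le\dots\le D_K\le(2\sqrt m\,\eta R^p)^m.\tag{8}$$

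The range in (8) does not depend on $n$, and every reuse of a column $j(k)$ will be charged to it. The exchange step in the next proof is the usual one for bases of maximum determinant, used for instance for barycentric spanners [1].

**Proposition 4.** *If $k<l\le K$ and $\lambda^l_{j(k)}>0$, then*

$$\frac{D_l}{D_k}\ge\frac{p+1}{m^2}\cdot\frac{t_{k+1}}{t_l}\Big(1-\frac{t_l}{t_k}\Big).\tag{9}$$

**Proof.** Take $j=j(k)$ and $\beta$ from Proposition 3, and let $\omega:=m\beta V_k/(p+1)$. We claim that $|\mathbf a_j^\intercal\mathbf x|\le\omega$ for all $\mathbf x\in S_k$.

For the columns of $\mathbf I/(p+1)$, this follows from Proposition 3(a). Now let $i<h\le k$ and $\xi:=v_i/v_k\in(0,1]$. By Proposition 3(b) and $v_h\ge v_i$, both $\mathbf a_j^\intercal(\mathbf u^k-\mathbf u^i)$ and $\mathbf a_j^\intercal(\mathbf u^k-\mathbf u^h)$ lie in $[0,m\beta(1-\xi)]$. Therefore

$$V_i\,|\mathbf a_j^\intercal(\mathbf u^h-\mathbf u^i)|\le m\beta V_k\,\xi^p(1-\xi)\le\omega,$$

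because $(p+1)\xi^p(1-\xi)\le(1+\xi+\dots+\xi^p)(1-\xi)\le1$. This proves the claim.

Let $\mathbf x_1,\dots,\mathbf x_m\in S_k$ attain $D_k$. Write the vector $\mathbf y:=V_k(\mathbf u^l-\mathbf u^k)\in S_l$ as $\sum_i\alpha_i\mathbf x_i$. The claim gives $\max_i|\alpha_i|\ge\mathbf a_j^\intercal\mathbf y/(m\omega)$. By Proposition 3(c), this quotient is the right-hand side of (9). Replacing $\mathbf x_i$ by $\mathbf y$ multiplies the determinant by $\alpha_i$, and (9) follows. □

### 3.2. The number of approximations

An iteration $l<K$ is *eliminating* if some variable is positive in $\boldsymbol\lambda^l$ and zero in all of $\boldsymbol\lambda^{l+1},\dots,\boldsymbol\lambda^K$. Let $\nu$ be the smaller of $n-m$ and the number of eliminating iterations.

**Theorem 1.** *Let $\mathbf A$ have rank $m$, and let $P$ be nonempty and bounded with $\mathbf 0\notin P$. For every $\mathbf c$, every $UB\ge z^\star$ and every choice of minimizers in (2),*

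$$K\le\nu+5m^3\log R+m\log(8m^3\eta)\tag{10}$$

*and*

$$K\le6\nu+m+5m\log_{4m}\eta.\tag{11}$$

**Proof.** We split $\{0,\dots,K-1\}$ into consecutive phases, the first one starting at $0$. A phase starting at $k$ ends at the last index $l\le K$ with $\lambda^l_{j(k)}>0$. We have $k\le l<K$, since $\bar c_{j(k)}>0$ and $\boldsymbol\lambda^K$ is optimal. Let $q$ be the number of phases. Each phase ends with an eliminating iteration. The columns $j(k)$ chosen at the starts of the phases are distinct and have $\bar c_{j(k)}>0$. Hence $q\le\nu$.

Choose $\rho\ge2$ and $p$ such that $\Gamma:=2m^2\rho/(p+1)\ge1$. Consider a phase $\{k,\dots,l\}$ with $g$ fast indices among $k+1,\dots,l$. If $g\ge1$, then $t_l/t_k\le1/2$ and $t_{k+1}/t_l\ge\rho^{g-1}$, so Proposition 4 gives

$$D_l/D_k\ge\rho^g/\Gamma.$$

This also holds for $g=0$, because $\Gamma\ge1$. Let $G$ be the sum of $g$ over all phases. Multiplying these inequalities and using (8), we obtain

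$$\rho^G\le\Gamma^q\,\big(2\sqrt m\,(p+1)\,\eta R^p\big)^m.\tag{12}$$

Each index in $\{0,\dots,K-1\}$ starts a phase, is counted in $G$, or is a positive index that is not fast. By Proposition 1,

$$K\le q+G+\rho\ln R.\tag{13}$$

To prove (10), take $\rho=2$ and $p=4m^2-1$, so that $\Gamma=1$. Then (12) gives

$$G\le m\log(8m^{5/2}\eta)+(4m^3-m)\log R.$$

Substitute this in (13), and use $\ln R\le\log R$ and $4m^3-m+2\le5m^3$.

To prove (11), take $\rho=2\sqrt m$ and $p=0$, so that $\Gamma=4m^{5/2}\le\rho^5$. Then (12) gives

$$G\le5q+m+2m\log_{4m}\eta.$$

Since $R\le\eta$ and $\ln(4m)\le\frac32\sqrt m$, we also have $\rho\ln R\le3m\log_{4m}\eta$. Now (13) yields (11). □

In a column generation implementation, $\nu$ is at most the number of distinct columns that ever appear in the restricted master problem. By (10), $K$ exceeds that number by at most $O(m^3\log2\eta)$, however large $n$ may be.

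### 3.3. Special cases

We keep the assumptions of Theorem 1. A *set partitioning* master problem is an instance of (1) with a 0–1 matrix and $\mathbf b=\mathbf 1$.

**Corollary 1.** (a) *If $\mathbf A$ is totally unimodular, then $K\le6n$.*

(b) *If $\mathbf A$ is a 0–1 matrix, then $K\le6n+\frac52m^2$.*

(c) *For set partitioning, $K\le n-m+O(m^3\log 2m)$.*

**Proof.** In case (a), $\eta\le m$. For a 0–1 matrix, Cramer's rule and Hadamard's inequality give $\eta\le m^{1+m/2}$. Parts (a) and (b) follow from (11) with $\nu\le n-m$. In case (c), $\mathbf A$ has no zero column because $P$ is bounded, so $1\le s\le m$ on $P$. Apply (10) with $R\le m$. □

In a Dantzig–Wolfe reformulation, a column and its cost are often linear functions of a 0–1 vector, such as the incidence vector of a path. The length of this vector can then replace $n$, at the price of a multiplicative dependence on $\log\eta$. The counting step below is a version of Goemans' lemma on geometric sequences of subset sums [11].

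**Proposition 5.** *Suppose that $\mathbf a_j=\mathbf E\mathbf x_j$ and $c_j=\mathbf f^\intercal\mathbf x_j$ for all $j$, where $\mathbf x_j\in\{0,1\}^d$ and $\mathbf E$, $\mathbf f$ are real. Then $K\le18d+9d\log_{4d}\eta$. In particular, $K=O(dm)$ if $\mathbf A$ is also a 0–1 matrix.*

**Proof.** Here $m\le d$, and $\bar c_j$ is a linear function of $\mathbf x_j$. For $k<K$, let $\gamma_k:=\bar c_{j(k)}$. Proposition 3(a), (5) and (6) give $t_{k+1}/m\le\gamma_k\le\eta t_k$.

Take $\rho=2\sqrt d$ and $h:=\lceil\log_\rho(2d^2\eta)\rceil\le5+2\log_{4d}\eta$. Suppose that $\{1,\dots,K-1\}$ contains $3d(h+1)$ fast indices, and select every $(h+1)$th one, say $k_1<\dots<k_{3d}$. Each set $\{k_i+2,\dots,k_{i+1}\}$ contains at least $h$ fast indices, so

$$0<\gamma_{k_{i+1}}\le\eta\,\rho^{-h}\,t_{k_i+1}\le\gamma_{k_i}/(2d).$$

The $(2d)^{3d}$ sums $\sum_in_i\gamma_{k_i}$ with $n_i\in\{0,\dots,2d-1\}$ are therefore distinct, and so are the vectors $\sum_in_i\mathbf x_{j(k_i)}$. These vectors lie in $\{0,\dots,6d^2-1\}^d$, which is impossible because $6d^2<8d^3$.

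Hence $K\le3d(h+1)+\rho\ln R$. As in the proof of Theorem 1, $\rho\ln R\le3d\log_{4d}\eta$, and the bound follows. For the last statement, use $\eta\le m^{1+m/2}$. □

## 4. Lower bounds

### 4.1. The number of columns

For fixed $\mathbf A$ and $\mathbf b$, let $\sigma_i:=\min\{s(\boldsymbol\lambda):\boldsymbol\lambda\in P,\ \lambda_1=\dots=\lambda_i=0\}$.

**Proposition 6.** *If $\sigma_0<\sigma_1<\dots<\sigma_q<\infty$ with $q\ge1$, there are $\mathbf c$ and $UB$ such that every run whose iterates are vertices has $K\ge q$.*

**Proof.** For a small $\varepsilon>0$, let $c_j=\varepsilon^j$ for $j\le q$ and $c_j=0$ otherwise. Then $z^\star=0$, and we take $UB=1$. Let $\delta\in(0,1]$ be a lower bound on the positive entries of the vertices of $P$. Let $f_k$ be the smallest index in the support of $\boldsymbol\lambda^k$, and put $f_{-1}:=0$.

Suppose that $i:=f_{k-1}<q$, so that $z^{k-1}\ge\delta\varepsilon^i$. A point attaining $\sigma_i$ costs at most $\varepsilon^{i+1}s_{max}$, so its value in (2) is at most $-z^{k-1}(1-\varepsilon s_{max}/\delta)/\sigma_i$. A point whose first $i+1$ entries vanish has value at least $-z^{k-1}/\sigma_{i+1}$, which is larger when $\varepsilon$ is small. Thus $f_k\le i+1$. By induction, $f_k\le k+1\le q$ for all $k<q$, and so $z^k>0$ for these $k$. □

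**Proposition 7.** *Each of the following classes contains an instance on which every run whose iterates are vertices has $K\ge n-m$:*

(a) *master problems with $\eta\le2$, for any $n>m\ge1$;*

(b) *uncapacitated acyclic network flow problems with $m=r+r'$ and $n=m+rr'$, for any integers $r,r'\ge1$;*

(c) *set partitioning master problems with $m=3r+4$, for any integer $r\ge1$ and any $n$ with $m<n<m+2^r$.*

**Proof.** In each case we verify the hypothesis of Proposition 6 with $q=n-m$.

(a) Take the row $\sum_{j\le q+1}\alpha_j\lambda_j=1$, where $2\ge\alpha_1>\dots>\alpha_{q+1}\ge1$. Let the other $m-1$ rows fix the remaining variables at 1. Then $\eta\le2$ and $\sigma_i=m-1+1/\alpha_{i+1}$.

(b) Take a directed path on the nodes $0,1,\dots,r$, together with $r'$ sinks of unit demand and an arc from each path node to each sink. Node 0 is the only source, and its redundant row is omitted. List first the $rr'$ arcs that join a node $i<r$ to a sink, in nondecreasing order of $i$. Each successive deletion of one of these arcs lengthens the shortest path to one sink by one arc, so $\sigma_{i+1}=\sigma_i+1$.

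(c) Choose $X\subseteq\{0,1\}^r$ with $|X|=q+1$. The variables are $\lambda_{\mathbf x}$ for $\mathbf x\in X$, three variables $h_1,h_2,h_3$, and $y_i,y_i',\bar y_i$ for $1\le i\le r$. With $y_0:=0$, the rows are

$$h_1+h_2=1,\qquad h_2+h_3=1,\qquad h_1+h_3=1,\qquad h_1+\sum_{\mathbf x}\lambda_{\mathbf x}=1,$$

$$y_i+\bar y_i=1,\qquad y_i'+\bar y_i=1,\qquad y_i+y_i'+y_{i-1}+\sum_{\mathbf x}x_i\lambda_{\mathbf x}=1\qquad(1\le i\le r).$$

They force $\sum_{\mathbf x}\lambda_{\mathbf x}=1/2$. Each nonnegative choice of the $\lambda_{\mathbf x}$ with this sum extends uniquely to a feasible point, with

$$y_i=\tfrac12\Big(1-y_{i-1}-\sum_{\mathbf x}x_i\lambda_{\mathbf x}\Big)\in[0,\tfrac12].$$

So the rank is $m$, and $P$ is a simplex with one vertex for each $\mathbf x\in X$. Solving the recurrence shows that, at this vertex,

$$s=\text{const}-\tfrac16\sum_{i=1}^r x_i\big(1-(-\tfrac12)^{r-i+1}\big).$$

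These values are distinct, because for $\mathbf x\ne\mathbf x'$ the number $\sum_i(x_i-x_i')(-\frac12)^{r-i+1}$ has absolute value in $(0,1)$ and so is not an integer. List the variables $\lambda_{\mathbf x}$ first, in increasing order of $s$. □

Together with (10), this determines the worst case of $K$ up to an additive term that does not depend on $n$. For set partitioning with the sizes in (c), it lies between $n-m$ and $n-m+O(m^3\log m)$. With arbitrary column costs it is thus exponential in $m$, in contrast with Proposition 5. Part (b) shows that Corollary 1(a) is best possible up to a constant factor.

### 4.2. The dependence on $\eta$

The last construction approximates a high power by repeated squaring. Each square is approximated with a hyperbolic version of the folding of Ben-Tal and Nemirovski [2]. See [15] for related approximations of the exponential function.

**Proposition 8.** *For all integers $r\ge4$ and $q\ge1$, there are an instance of (1) and a bound $UB$, with $m,n=\Theta(qr^2)$ and $\log\eta=O(r^22^r)$, for which every run has*

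$$K\ge\frac{q\,2^r}{2\,(r+7+\log q)}.$$

**Proof.** Let $T:=2^r$. For $0\le l\le r$, put $\alpha_l:=1+2^l/T$ and $\alpha_{r+l}:=2^{2^l}$. Both formulas give $\alpha_r=2$. We have $\alpha_{l+1}\le\alpha_l^2$ for $0\le l<2r$, and $\alpha_{2r}=2^T$.

*One square.* For $x,y\ge0$, let $Q(x,y)$ be the following system in nonnegative variables $w_l,y_l$, $0\le l<2r$, where $w_{2r}:=1$ and $y_{2r}:=y$:

$$w_l+y_l=\alpha_lw_{l+1}+\frac{y_{l+1}}{\alpha_l},\qquad w_l\le\alpha_lw_{l+1},\qquad w_l\le\frac{y_{l+1}}{\alpha_l},\qquad x\le w_0,\qquad x\le y_0.$$

Write $W=\alpha_lw_{l+1}$ and $Y=y_{l+1}/\alpha_l$. Any solution satisfies

$$w_ly_l=WY-(W-w_l)(Y-w_l)\le w_{l+1}y_{l+1},$$

and hence $x^2\le y$.

Conversely, $Q(x,y)$ is solvable if $1\le y\le4^T$ and $y\ge\alpha_0^2x^2$. To see this, take $w_l=\min\{W,Y\}$ and $y_l=\max\{W,Y\}$ for decreasing $l$. By induction, $w_ly_l=y$ and $1\le y_l/w_l\le\alpha_l^2$. Therefore $y_0\ge w_0\ge\sqrt y/\alpha_0\ge x$.

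*One block.* Impose $1\le x_0\le2$, the systems $Q(x_i,x_{i+1})$ for $0\le i<r$, and $x_r\le4^T$. Every solution has $x_r\ge x_0^T$. Taking $x_{i+1}=\alpha_0^2x_i^2$ shows that each $x_0\in[1,2]$ extends to a solution with

$$x_r=\alpha_0^{2T-2}x_0^T\le8x_0^T\le 4^T.$$

Add slack variables. Since $x_i\le4^T$ and $w_l+y_l\le\alpha_l(w_{l+1}+y_{l+1})$, the sum of all variables is bounded by an integer $M=2^{O(T)}$. With one more nonnegative variable and one more equation, we make the total sum equal to $M(3-x_0)$ without restricting the other variables.

The block has $\Theta(r^2)$ independent rows and $\Theta(r^2)$ columns. After clearing denominators, its coefficients are integers of absolute value $2^{O(T)}$. Cramer's rule and Hadamard's inequality give $\log\eta=O(r^2T)$.

*The instance.* Take $q$ independent copies of the block. This leaves $\eta$ unchanged, and $s_{max}\le2qM$. In copy $i$, give $x_r$ the cost $\gamma_i:=2^{-i(T-6)}$, and give all other variables cost zero. In $LP(t)$, copy $i$ then minimizes

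$$\frac{x_r}{TX}-x_0,\qquad\text{where }X:=\frac{tM}{T\gamma_i}.$$

Suppose that $2^9\le X\le2^{T+3}$, and put $\hat x:=(X/8)^{1/T}\in[1,2]$. The choice $x_0=\hat x$ achieves a value of at most $1/T-\hat x$. So every minimizer has $x_0\ge\hat x(1-1/T)$, and hence $x_r\ge\hat x^T/4=X/32$. The least feasible value of $x_r$ is at most $8\le X/64$. Consequently, every optimal solution $\boldsymbol\lambda$ of $LP(t)$ satisfies

$$e(\boldsymbol\lambda)\ge\frac{\gamma_iX}{64}=\frac{tM}{64\,T}.\tag{14}$$

The ranges of $t$ obtained for $i=1,\dots,q$ are adjacent. Thus (14) holds on an interval $[t^-,t^+]$ with $t^+/t^-=2^{q(T-6)}$.

Let $UB$ be the optimal value of $LP(t^+)$, so that $t_0=t^+$. As long as $t_k\ge t^-$, (14) shows that $\boldsymbol\lambda^k$ is not optimal, and (4) gives

$$t_{k+1}\ge e_k/s_{max}\ge t_k/(128\,qT).$$

It follows that $K>q(T-6)/\log(128\,qT)$. Since $T-6\ge T/2$, the proof is complete. □

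For $q=1$, Proposition 8 gives $K=2^{\Omega(\sqrt n)}$. So no bound polynomial in $m$ and $n$ alone is valid, despite the super-geometric rate. For general $q$, let $H=\Theta(r^22^r)$ be the above bound on $\log\eta$. The instances have $n=O(m)$ and

$$K=\Omega\Big(\frac{mH}{(\log m)(\log H)^5}\Big),$$

while the last term of (11) is $O(mH/\log m)$. We do not know whether the remaining power of $\log H$ can be removed.
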